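\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title[Impulse control under ruin rules with memory]{Optimal dividends with transaction costs in a spectrally negative L\'evy model under monotone ruin rules with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We maximize dividends subject to a fixed transaction cost in a spectrally negative L\'evy model in which ruin is decided by an arbitrary monotone rule applied to the whole record of past excursions below zero. If the tail of the L\'evy measure is log-convex, then an $(a,b)$-strategy whose levels are revised after each visit below zero is optimal. For a given process and discount rate, with scale function $W$, this conclusion holds for all monotone rules and all positive costs if and only if $W$ is convex or $W'-\theta W$ is convex for some $\theta\in\reals$. For cumulative Parisian ruin and a log-convex tail, the solution is characterized by a single Volterra equation.
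\end{abstract}

\maketitle

\section{Introduction}

A company that is charged a fixed fee for each dividend must decide how much cash to accumulate before paying and how much to keep as a protection against ruin. The simplest answer is an $(a,b)$-strategy, which brings the cash down to $a$ whenever it reaches $b$. Such a strategy is optimal in the Brownian model \cite{JS}. In a spectrally negative L\'evy model, following the work on the singular problem in \cite{APP07,L08}, Loeffen \cite{L09} proved it optimal under a convexity condition on the scale function $W$. By \cite{LR}, this condition holds when the tail of the L\'evy measure is log-convex.

These results concern classical ruin. Definitions that let the company survive for a while in the red zone, that is, below zero, have since been examined one at a time. Without transaction costs, fixed Parisian delays are treated in \cite{CP}, exponential delays in \cite{R19} and level-dependent bankruptcy rates (Omega models) in \cite{MR}. With transaction costs, Renaud \cite{R23} showed that a log-convex tail suffices for exponential delays, and Mata \cite{M} extended this to a class of non-increasing bankruptcy rates; see also \cite{CK} for fixed delays in a refracted model. All these definitions start afresh when the surplus returns to zero, so each problem is governed by a single function, which is computed separately in each case. This breaks down when earlier distress is remembered. The basic example is cumulative Parisian ruin \cite{GR}, which limits the total time spent in the red. We know of no solution of the dividends problem for it in a L\'evy model.

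In this paper, we solve the impulse problem for a whole class of definitions at once. A \emph{ruin rule} assigns a survival probability to the record of everything that has happened below zero. It is \emph{monotone} if erasing a stretch of the record, starting at the beginning of an excursion, never lowers this probability. No Markov property and no continuity is required. We prove the following.
\begin{enumerate}
\item For every monotone rule, an $(a,b)$-strategy with record-dependent levels is optimal when the initial capital is below its first payment level. If the tail is log-convex, it is optimal for every initial capital, and its levels never exceed those for classical ruin (Theorems~\ref{T:main} and~\ref{T:levels}).
\item For a given process and discount rate, such a strategy is optimal for all monotone rules, costs and initial capitals if and only if $W$ is convex or $W'-\theta W$ is convex for some real $\theta$ (Theorem~\ref{T:iff}). Monotonicity cannot be dropped, even for Pareto claims (Proposition~\ref{P:counter}).
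\item For cumulative Parisian ruin and a log-convex tail, the problem reduces to a Volterra equation with a unique solution (Theorem~\ref{T:cumul}).
\end{enumerate}
Throughout, the cost and the discount rate are positive, the rule sees only what happens below zero, and no dividend may leave the surplus negative. For a related singular problem in which dividends may be paid inside the distress zone, and the payment region can be disconnected, see \cite{BER}.

The functions governing fixed delays \cite{LCP}, exponential delays \cite{R19} and Omega models \cite{MR} are known, from explicit formulas, to be mixtures of shifts of $W$. The idea of passing log-convexity through such a mixture is from \cite{R19}. For a general rule there is no explicit formula, and the relevant function depends on all future decisions. We construct it as a fixed point and show, by a Riesz-type decomposition, that monotonicity alone forces it to be a mixture. The verification uses Jensen's inequality in place of It\^o's formula, so no smoothness is needed.

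\section{Problem formulation and verification lemma}

Let $X$ be a spectrally negative L\'evy process whose paths are not monotone, with Laplace exponent $\psi$ and L\'evy measure $\nu$, viewed as a measure on $(0,\infty)$. We use the usual augmentation of its natural filtration and write $\p_x$ and $\e_x$ when $X_0=x$. Fix a discount rate $q>0$ and a cost $\beta>0$, and let $\Phi=\Phi(q)$ be the positive root of $\psi=q$. Set
\[
\tau_b^+=\inf\{t\ge0\colon X_t\ge b\},\qquad \tau_a^-=\inf\{t\ge0\colon X_t<a\}.
\]
Any quantity discounted at an infinite time is zero.

A strategy $\pi$ consists of stopping times $T_1,T_2,\dots$, strictly increasing while finite and tending to infinity, and of amounts $\Delta_n>0$ known at time $T_n$. The controlled process is $U_t=X_t-\sum_n\Delta_n\ind_{\{T_n<t\}}$. The strategy is admissible if $U_{T_n+}\ge0$ whenever $T_n<\infty$. The total paid by time $t$ is then at most $\overline X_t:=\sup_{s\le t}X_s\vee0$, so that
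\begin{equation}\label{E:bound}
\e_x\Big[\sum_n\ee^{-qT_n}\Delta_n\Big]\le\e_x\Big[\int_0^\infty q\ee^{-qt}\,\overline X_t\,\dd t\Big]\le x^++1/\Phi .
\end{equation}

A \emph{segment} is a c\`adl\`ag function $\xi\colon[0,\ell)\to(-\infty,0]$ of finite length $|\xi|=\ell\ge0$, having a left limit at $\ell$ if $\ell>0$. Concatenation is denoted by juxtaposition. A \emph{record} is a segment that is empty or satisfies $\xi(\ell-)=0$. The set $\cR$ of records carries the sigma-algebra generated by the length and the coordinates.

Removing the time that $U$ spends in $[0,\infty)$ leaves the segment
\[
R_t(r)=U_{\alpha(r)+},\quad 0\le r<A_t,\qquad\text{where}\quad A_t=\int_0^t\ind_{\{U_s<0\}}\dd s,\quad \alpha(r)=\inf\{s\colon A_s>r\}.
\]
As $U$ has no positive jumps, $R_t$ is a record whenever $U_t\ge0$, and in particular at every payment. The individual excursions can be read from it, since each ends with a left limit equal to zero. When no strategy is mentioned, $R_t$ and $A_t$ refer to $X$.

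\begin{definition}
A \emph{ruin rule} is a measurable function $S\colon\cR\to[0,1]$ with $S(\emptyset)=1$ and $S(\rho\rho')\le S(\rho)$. A function $S$ on $\cR$ is \emph{monotone} if
\begin{equation}\label{E:monotone}
S(\rho\,\xi\rho')\le S(\rho\rho')
\end{equation}
for all records $\rho,\rho'$ and all segments $\xi$ such that $\xi\rho'$ is a record.
\end{definition}

We interpret $S(\rho)$ as the probability that a company with record $\rho$ is still in business. The performance function and the value function are therefore
\[
v_\pi(x)=\e_x\Big[\sum_n\ee^{-qT_n}S(R_{T_n})(\Delta_n-\beta)\Big],\qquad v_*(x)=\sup_{\pi\text{ admissible}}v_\pi(x).
\]
By \eqref{E:bound}, $v_\pi$ is well defined with values in $[-\infty,\infty)$.

\begin{remark}
Let $F\colon[0,\infty]\to[0,1]$ be non-increasing with $F(0)=1$, and let $\zeta_i$ be the lengths of the excursions in $\rho$. Erasing $\xi$ in \eqref{E:monotone} removes some excursions and the beginning of at most one more. Hence the following rules are monotone, and so are their products and mixtures:
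\begin{itemize}
\item $\ind_{\{\rho=\emptyset\}}$, which is classical ruin;
\item $\prod_iF(\zeta_i)$, which covers fixed and independent random Parisian delays;
\item $F(|\rho|)$, which covers cumulative Parisian ruin and, for $F(t)=\ee^{-pt}$, the model of \cite{R23};
\item $F\big(\int_0^{|\rho|}\omega(\rho(r))\dd r\big)$ for any Borel $\omega\ge0$, which covers limits on the area in the red and, for $F(t)=\ee^{-t}$, the \emph{Omega rule} with rate $\omega$;
\item $F(\text{largest deficit in }\rho)$, an overdraft limit that is unknown to the company;
\item $F(\#\{i\colon\zeta_i>r\})$, a limit on the number of long periods of distress.
\end{itemize}
\end{remark}

Our verification lemma cuts the path at its returns to level $\beta$ from the red zone. Put
\[
\vartheta=\inf\{t\ge\tau_0^-\colon X_t\ge\beta\}.
\]

\begin{lemma}\label{L:verif}
Let $S$ be a ruin rule and let $I$ be $\reals$ or $[0,\infty)$. Suppose that $(\rho,x)\mapsto u_\rho(x)\in[0,\infty)$ is measurable on $\cR\times I$ and that, for every record $\rho$,
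\begin{equation}\label{E:V1}
\e_x\big[\ee^{-qT}u_{\rho R_T}(X_T)\big]\le u_\rho(x)
\end{equation}
for all $x\in I$ and all stopping times $T\le\vartheta$ with $X_T\ge0$ on $\{T<\infty\}$, and
\begin{equation}\label{E:V2}
u_\rho(y)-u_\rho(x)\ge S(\rho)(y-x-\beta),\qquad y\ge x\ge0 .
\end{equation}
Then $v_\pi(x)\le u_\emptyset(x)$ for every admissible $\pi$ and $x\in I$. The inequality is strict if, with positive probability, $\pi$ makes a payment for which \eqref{E:V2} is strict.
\end{lemma}

\begin{proof}
Let $\sigma_0=0$. Let $\sigma_{k+1}$ be the earlier of the first payment strictly after $\sigma_k$ and the first time at which $U$, having gone below zero since $\sigma_k$, reaches $\beta$. A bounded time interval contains finitely many payments and finitely many upcrossings of $[0,\beta]$, so $\sigma_k\to\infty$. On $(\sigma_k,\sigma_{k+1}]$, the process $U$ moves as $X$ does. By the strong Markov property and \eqref{E:V1},
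\[
\e_x\big[\ee^{-q\sigma_{k+1}}u_{R_{\sigma_{k+1}}}(U_{\sigma_{k+1}})\big]\le\e_x\big[\ee^{-q\sigma_k}u_{R_{\sigma_k}}(U_{\sigma_k+})\big].
\]
Applying \eqref{E:V2} at each payment and summing, we get
\begin{equation}\label{E:sum}
u_\emptyset(x)\ge\e_x\Big[\sum_{T_n\le\sigma_k}\ee^{-qT_n}S(R_{T_n})(\Delta_n-\beta)\Big]+\e_x\big[\ee^{-q\sigma_k}u_{R_{\sigma_k}}(U_{\sigma_k+})\big].
\end{equation}
Drop the last term and let $k\to\infty$, using \eqref{E:bound} and monotone convergence for the dividends and the costs separately. The expected discounted sum of the gaps in \eqref{E:V2} can be added to the right-hand side of \eqref{E:sum}, which gives the last assertion.
\end{proof}

\section{Mixtures of scale functions}

The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$. On $[0,\infty)$, it is the continuous function with Laplace transform $1/(\psi-q)$. We use the following facts from \cite[Chapter 8]{K}. The function $\ee^{-\Phi x}W(x)$ is positive, non-decreasing and bounded on $(0,\infty)$. For $b>0$, $x\le b$, $z\ge0$ and Borel $f\ge0$,
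\begin{gather}
\e_x\big[\ee^{-q\tau_b^+}\big]=\ee^{\Phi(x-b)},\qquad \e_x\big[\ee^{-q\tau_b^+};\tau_b^+<\tau_{-z}^-\big]=\frac{W(x+z)}{W(b+z)},\label{E:exit}\\
\e_x\Big[\int_0^{\tau_b^+}\ee^{-qt}f(X_t)\dd t\Big]=\int_{-\infty}^b\big(\ee^{\Phi(x-b)}W(b-y)-W(x-y)\big)f(y)\,\dd y.\label{E:resolvent}
\end{gather}
By \eqref{E:resolvent} and the compensation formula, the law of $X_{\tau_0^-}$ under $\p_x$, $x\ge0$, is absolutely continuous on $(-\infty,0)$.

Let $\cH$ be the set of functions
\[
h(x)=c\,\ee^{\Phi x}+\int_{[0,\infty)}W(x+z)\,m(\dd z),\qquad x\in\reals,
\]
where $c\ge0$ and $m$ is a measure with $\int\ee^{\Phi z}m(\dd z)<\infty$. Such a function is right-continuous on $\reals$ and continuous on $[0,\infty)$, and $\ee^{-\Phi x}h(x)$ is non-decreasing and bounded. Unless $h=0$, it is strictly increasing on $[0,\infty)$ and grows exponentially. By \eqref{E:exit} and the strong Markov property, for $0\le x\le b$,
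\begin{equation}\label{E:harmonic}
h(x)=\e_x\big[\ee^{-qT}h(X_T)\big]\quad\text{for every stopping time }T\le\tau_0^-\wedge\tau_b^+ .
\end{equation}
In particular,
\begin{equation}\label{E:extension}
h(x)=\frac{W(x)}{W(b)}h(b)+\e_x\big[\ee^{-q\tau_0^-}h(X_{\tau_0^-});\tau_0^-<\tau_b^+\big].
\end{equation}

The next lemma takes the place of the explicit Parisian identities used in earlier work.

\begin{lemma}\label{L:mixture}
Let $G\colon\cR\to[0,\infty)$ be bounded, measurable and monotone, and set
\[
w(x)=\e_x\big[\ee^{-q\tau_\beta^+}G(R_{\tau_\beta^+})\big],\qquad x\le\beta .
\]
There is a unique $h\in\cH$ that equals $w$ on $[0,\beta]$ and at all but countably many points of $(-\infty,0)$.
\end{lemma}

\begin{proof}
Write $\tau=\tau_\beta^+$. For a stopping time $T$, let $R^T$ be the record accumulated between $T\wedge\tau$ and $\tau$. By monotonicity, $G(R^T)$ is non-decreasing in $T$. By the strong Markov property,
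\begin{equation}\label{E:erase}
\e_x\big[\ee^{-q\tau}G(R^T)\big]=\e_x\big[\ee^{-q(T\wedge\tau)}w(X_{T\wedge\tau})\big].
\end{equation}
Taking $T=\tau_y^+$ with $x\le y\le\beta$ shows that $w$ is non-decreasing.

Let $\kappa_1<\kappa_2<\cdots$ be those points of an independent Poisson process of rate $p$ at which $X$ is negative. Define
\[
w_p(x)=\e_x\big[\ee^{-q\tau}G(R^{\kappa_1})\big],\qquad f_p=p\,(w_p-w)\ge0 .
\]
On $\{\tau<\infty\}$, we have the finite telescoping sum
\[
G(\emptyset)-G(R^{\kappa_1})=\sum_{n\ge1}\ind_{\{\kappa_n<\tau\}}\big(G(R^{\kappa_{n+1}})-G(R^{\kappa_n})\big).
\]
Multiply by $\ee^{-q\tau}$ and apply the strong Markov property at $\kappa_n$. Then \eqref{E:resolvent} gives
\begin{align*}
G(\emptyset)\ee^{\Phi(x-\beta)}-w_p(x)&=\e_x\Big[\sum_{\kappa_n<\tau}\ee^{-q\kappa_n}(w_p-w)(X_{\kappa_n})\Big]\\
&=\int_{-\infty}^0\big(\ee^{\Phi(x-\beta)}W(\beta-y)-W(x-y)\big)f_p(y)\,\dd y .
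\end{align*}
The kernel is non-negative, $W(x-y)=0$ for $y>x$, and $w_p\ge0$. Hence $\int_x^0W(\beta-y)f_p(y)\dd y\le G(\emptyset)$ for every $x<0$, and so also for $x=-\infty$. Let $\mu_p$ be the measure on $[0,\infty]$ with density $W(\beta+z)f_p(-z)$ on $[0,\infty)$ and with an atom at $\infty$ that brings its total mass to $G(\emptyset)$. We have shown that
\[
w_p(x)=\int_{[0,\infty]}K(x,z)\,\mu_p(\dd z),\qquad K(x,z)=\frac{W(x+z)}{W(\beta+z)},\quad K(x,\infty)=\ee^{\Phi(x-\beta)}.
\]
Along some sequence $p\to\infty$, the measures $\mu_p$ converge weakly on $[0,\infty]$ to a measure $\mu$. The function $h=\int K(\cdot,z)\mu(\dd z)$ belongs to $\cH$. Also, $K(x,\cdot)$ is bounded, and it is continuous on $[0,\infty]$ except possibly at $z=-x$ when $x<0$. Thus $w_p(x)\to h(x)$ for $x\in[0,\beta]$ and for all but countably many $x<0$.

It remains to show that $w_p(x)\to w(x)$ when $x\in[0,\beta]$ or $x$ is a continuity point of $w$. Couple the Poisson processes so that they increase with $p$. By right-continuity of $X$, we have $\kappa_1\downarrow\tau_0^-$ and, on $\{\tau_0^-<\tau\}$, $X_{\kappa_1}\to X_{\tau_0^-}$. If $X_{\tau_0^-}<0$, it is almost surely a continuity point of $w$. If $X_{\tau_0^-}=0$, then $w(X_{\kappa_1})\le w(0)$ because $X_{\kappa_1}<0$. As $w$ is bounded, two applications of \eqref{E:erase} yield
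\[
\limsup_{p\to\infty}w_p(x)\le\e_x\big[\ee^{-q(\tau_0^-\wedge\tau)}w(X_{\tau_0^-\wedge\tau})\big]=\e_x\big[\ee^{-q\tau}G(R^{\tau_0^-})\big]=w(x),
\]
because nothing is recorded before $\tau_0^-$. Since $w_p\ge w$, the convergence follows.

Finally, $h$ is determined on $(-\infty,0)$ by right-continuity, and at each $b>\beta$ by \eqref{E:extension} with $x=\beta$.
\end{proof}

The condition on $X$ that we need is the following, where derivatives are taken in the sense of distributions on $(0,\infty)$:
\begin{equation}\tag{C}\label{C}
W''\ge0,\qquad\text{or}\qquad W'''\ge\theta\,W''\quad\text{for some }\theta\in\reals .
\end{equation}
In other words, $W$ or $W'-\theta W$ is convex. If the tail $x\mapsto\nu(x,\infty)$ is log-convex, then $W$ has a log-convex derivative on $(0,\infty)$ by \cite[Theorem 1.2]{LR}, so \eqref{C} holds with $\theta=0$.

\begin{lemma}\label{L:shape}
Under \eqref{C}, for each non-zero $h\in\cH$ there is $c^*\in[0,\infty)$ such that $h$ is concave on $[0,c^*]$ and convex on $[c^*,\infty)$.
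\end{lemma}

\begin{proof}
Either inequality in \eqref{C} passes to $W(\cdot+z)$ for $z\ge0$. It passes to $\ee^{\Phi x}$, which is the locally uniform limit of $W(x+z)/W(z)$ as $z\to\infty$, and hence to $h$. So $h$ is convex or $\ee^{-\theta x}h''$ is a non-decreasing function. Exponential growth prevents $h$ from being concave on the whole half-line.
\end{proof}

\section{A family of simple impulse strategies}

Let $D=\{(a,b)\colon a\ge0,\ b\ge a+\beta\}$. To a measurable map $\rho\mapsto(a(\rho),b(\rho))\in D$ we associate the \emph{$(a,b)$-strategy}: whenever $U_t\ge0$ and $U_t\ge b(R_t)$, pay $U_t-a(R_t)$. The record does not change while $U$ is positive, and every payment is at least $\beta$, so this defines an admissible strategy. After a visit below zero, $U$ climbs without upward jumps. Hence every payment, except possibly one at time zero, is made exactly from level $b(R_t)$.

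We begin with constant levels $(a,b)\in D$, used only up to $\zeta=\inf\{t\ge0\colon U_t<0\}$. For a weight $s\ge0$ and a terminal reward $h$, put
\[
J_{a,b}(x;s,h)=\e_x\Big[s\sum_{T_n\le\zeta}\ee^{-qT_n}(b-a-\beta)+\ee^{-q\zeta}h(U_{\zeta+})\Big],\qquad 0\le x\le b .
\]
This is a performance function with a payoff at classical ruin, as in \cite{APP15}. It depends on $h$ only through $h(0)$ and the values of $h$ almost everywhere on $(-\infty,0)$.

\begin{lemma}\label{L:frozen}
For $h\in\cH$, we have
\[
J_{a,b}(x;s,h)=h(x)+C_{a,b}(s,h)\,W(x),\qquad C_{a,b}(s,h)=\frac{s(b-a-\beta)-h(b)+h(a)}{W(b)-W(a)} .
\]
If $h\ne0$ and $\sup_DC_{a,b}(s,h)=0$, then $s>0$, the maximizers form a non-empty compact set, and they satisfy $b-a>\beta$.
\end{lemma}

\begin{proof}
Both $J=J_{a,b}(\cdot\,;s,h)$ and $h$ satisfy \eqref{E:extension}, with the same last term. So $J-h$ is a multiple of $W$ on $[0,b]$, and the relation $J(b)=s(b-a-\beta)+J(a)$ identifies the multiple. On $D$ we have $h(b)-h(a)\ge(1-\ee^{-\Phi\beta})h(b)$. If $h\neq0$, then $h/W$ has a positive limit at infinity, so $C_{a,b}$ stays below a negative constant for large $b$. Being continuous, $C_{a,b}$ attains its supremum $0$ on a compact set. On that set, $s(b-a-\beta)=h(b)-h(a)>0$.
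\end{proof}

Now let $S$ be a monotone ruin rule. The right terminal reward is the value of continuing optimally, and we obtain it as a fixed point. Let $\mathcal G$ be the set of bounded, measurable and monotone functions $\eta\colon\cR\to[0,\infty)$; it is complete for the supremum norm. Here $\eta(\rho)$ stands for the value at level $\beta$ with record $\rho$. For $\eta\in\mathcal G$, define
\begin{equation}\label{E:w}
w_\rho(x)=\e_x\big[\ee^{-q\tau_\beta^+}\eta(\rho R_{\tau_\beta^+})\big],\qquad x\le\beta,
\end{equation}
and let $h_\rho\in\cH$ be given by Lemma~\ref{L:mixture} with $G=\eta(\rho\,\cdot)$. By Fubini's theorem and \eqref{E:extension}, $h_\rho(x)$ is jointly measurable on $\cR\times[0,\infty)$.

\begin{lemma}\label{L:fixed}
There is a unique $\eta\in\mathcal G$ such that $\sup_DC_{a,b}(S(\rho),h_\rho)=0$ for every record $\rho$.
\end{lemma}

\begin{proof}
Define
\[
(\mathcal T\eta)(\rho)=\sup_DJ_{a,b}(\beta;S(\rho),w_\rho)=\eta(\rho)+W(\beta)\sup_DC_{a,b}(S(\rho),h_\rho).
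\]
The second equality follows from Lemma~\ref{L:frozen}, since $w_\rho$ may be replaced by $h_\rho$ in $J_{a,b}$ and $h_\rho(\beta)=\eta(\rho)$. It shows that the supremum can be taken over a countable dense set, so $\mathcal T\eta$ is measurable. It also shows that the required functions $\eta$ are exactly the fixed points of $\mathcal T$.

The function $\mathcal T\eta$ is non-negative, and it is bounded by \eqref{E:bound}. Both $S(\rho)$ and $w_\rho(x)$ are monotone in $\rho$, and $J_{a,b}$ is non-decreasing in the weight and in the terminal reward. Thus $\mathcal T$ maps $\mathcal G$ into itself. Changing $\eta$ by at most $\delta$ changes $w_\rho$ on $(-\infty,0]$ by at most $\ee^{-\Phi\beta}\delta$. So $\mathcal T$ is a contraction with constant $\ee^{-\Phi\beta}$.
\end{proof}

From now on, $w_\rho$ and $h_\rho$ correspond to this fixed point. Note that $h_\rho=0$ forces $S(\rho)=0$, and that the converse holds by Lemma~\ref{L:frozen}. If $S(\rho)>0$, let $(a^*(\rho),b^*(\rho))$ be the maximizer of $C_{a,b}(S(\rho),h_\rho)$ with the largest $b$ and then the smallest $a$. If $S(\rho)=0$, take $(0,2\beta)$. This choice is measurable, as $C_{a,b}$ is continuous in $(a,b)$ and measurable in $\rho$. Since $h_\rho$ is non-decreasing, we obtain
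\begin{equation}\label{E:I}
h_\rho(y)-h_\rho(x)\ge S(\rho)(y-x-\beta)\quad\text{for }y\ge x\ge0,\quad\text{with equality at }(a^*(\rho),b^*(\rho)).
\end{equation}

\section{An optimal strategy}

We can now solve the control problem.

\begin{theorem}\label{T:main}
Let $S$ be a monotone ruin rule, and write $b=b^*(\emptyset)$.
\begin{enumerate}
\item[(i)] Without any condition on the L\'evy measure, the $(a^*,b^*)$-strategy is optimal for every $x\le b$, and $v_*=h_\emptyset$ on $[0,b]$.
\item[(ii)] If the tail of the L\'evy measure is log-convex, or more generally if \eqref{C} holds, then this strategy is optimal for every $x\in\reals$, and
\[
v_*(x)=\begin{cases}w_\emptyset(x)&\text{for }x<0,\\ h_\emptyset(x)&\text{for }0\le x\le b,\\ x-b+h_\emptyset(b)&\text{for }x>b.\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{L:verif} with $u_\rho=w_\rho$ on $(-\infty,0)$ and $u_\rho=\varphi_\rho\circ h_\rho$ on $[0,\infty)$. Here $\varphi_\rho$ will be concave and increasing on $[0,\infty)$, and equal to the identity on $[0,h_\rho(b^*(\rho))]$. In particular, $u_\rho=w_\rho$ on $(-\infty,\beta]$. Writing excessive functions as concave transforms is a familiar device for diffusions; see \cite{DK}.

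\emph{Step 1: choice of $\varphi_\rho$ and proof of \eqref{E:V2}.} For (i), let every $\varphi_\rho$ be the identity, so that \eqref{E:V2} is \eqref{E:I}. For (ii), we change only $\varphi_\emptyset$. Write $h=h_\emptyset$, $a=a^*(\emptyset)$ and $g(x)=x-h(x)$. By \eqref{E:I}, $g(b)=g(a)+\beta$ is the maximum of $g$ on $[a,\infty)$. Let $c^*$ be as in Lemma~\ref{L:shape}. If we had $b<c^*$, then $g$ would be convex on $[a,c^*]$, and $g(b)>g(a)$ would give $g(c^*)>g(b)$. Hence $b\ge c^*$. So $h$ is convex on $[b,\infty)$, with slope at least one there. Consequently,
\[
\varphi_\emptyset(t)=\begin{cases}t&\text{for }t\le h(b),\\ h(b)+h^{-1}(t)-b&\text{for }t>h(b),\end{cases}
\]
is concave, and $u_\emptyset$ is the function displayed in (ii). It equals $h$ on $[0,b]$ and has slope one beyond $b$, so \eqref{E:V2} follows again from \eqref{E:I}.

\emph{Step 2: proof of \eqref{E:V1}.} Let $T\le\vartheta$ with $X_T\ge0$ on $\{T<\infty\}$. On $\{\tau_0^-\le T<\infty\}$, we have $X_T\le\beta$, and $\vartheta$ is the first passage at $\beta$ after $T$. The strong Markov property, first at $T$ and then at $\tau_0^-$, gives
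\begin{align*}
\e_x\big[\ee^{-qT}u_{\rho R_T}(X_T);T\ge\tau_0^-\big]&=\e_x\big[\ee^{-q\vartheta}\eta(\rho R_\vartheta);T\ge\tau_0^-\big]\\
&=\e_x\big[\ee^{-q\tau_0^-}w_\rho(X_{\tau_0^-});T\ge\tau_0^-\big].
\end{align*}
On $\{T<\tau_0^-\}$, the record $R_T$ is empty. With $T'=T\wedge\tau_0^-$, it follows that
\begin{equation}\label{E:leg}
\e_x\big[\ee^{-qT}u_{\rho R_T}(X_T)\big]=\e_x\big[\ee^{-qT'}u_\rho(X_{T'})\big].
\end{equation}
If $x<0$, this equals $u_\rho(x)$. If $x\ge0$, then $u_\rho(X_{T'})=\varphi_\rho(h_\rho(X_{T'}))$ almost surely. By \eqref{E:harmonic} and Fatou's lemma, $\e_x[\ee^{-qT'}h_\rho(X_{T'})]\le h_\rho(x)$. Since $\varphi_\rho$ is concave and increasing with $\varphi_\rho(0)=0$, Jensen's inequality yields
\[
\e_x\big[\ee^{-qT'}u_\rho(X_{T'})\big]\le\e_x\big[\varphi_\rho\big(\ee^{-qT'}h_\rho(X_{T'})\big)\big]\le\varphi_\rho(h_\rho(x))=u_\rho(x).
\]
Lemma~\ref{L:verif} now gives $v_*\le u_\emptyset$.

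\emph{Step 3: the bound is attained.} Use the $(a^*,b^*)$-strategy, with $x\le b$ in case (i). At each time $\sigma_k$ in the proof of Lemma~\ref{L:verif}, the process restarts below $b^*(\rho)$, where $\rho=R_{\sigma_k}$, and runs for a time $T=\vartheta\wedge\tau^+_{b^*(\rho)}$. For this $T$, \eqref{E:leg} and \eqref{E:harmonic} give equality in \eqref{E:V1}. Every payment gives equality in \eqref{E:V2}, including an initial payment from $x>b$ in case (ii). Thus \eqref{E:sum} is an equality.

For $0\le y\le b^*(\rho)$, Lemma~\ref{L:frozen} and \eqref{E:bound} give
\[
u_\rho(y)=J_{a^*(\rho),b^*(\rho)}(y;S(\rho),h_\rho)\le y+1/\Phi+\sup\eta .
\]
Also, $\ee^{-q\sigma_k}U_{\sigma_k+}\le\int_{\sigma_k}^\infty q\ee^{-qt}\overline X_t\,\dd t$. By dominated convergence, the last term of \eqref{E:sum} tends to zero. So the performance of the strategy is $u_\emptyset(x)$.
\end{proof}

\begin{remark}
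If $S(\rho\rho')=S(\rho)S(\rho')$, then iterating $\mathcal T$ from zero shows that $\eta=\eta(\emptyset)S$. Hence $h_\rho=S(\rho)h_\emptyset$ and the levels are constant until ruin. This recovers the optimality results for log-convex tails in \cite{R23} and \cite{M}, and it covers every distribution of the Parisian delays and every Borel bankruptcy rate on the red zone.
\end{remark}

For a log-convex tail, the levels obey bounds that do not depend on the rule. Let $(a_0,b_0)$ be the levels for classical ruin, and let $d_0>0$ solve $\int_0^{d_0}(1-\ee^{-\Phi z})\dd z=\beta$.

\begin{theorem}\label{T:levels}
Suppose that the tail of the L\'evy measure is log-convex. Let $S$ be a monotone ruin rule, let $S(\rho)>0$ and put $h=h_\rho/S(\rho)$. Then
\begin{equation}\label{E:water}
\{x>0\colon h'(x)<1\}=(a^*(\rho),b^*(\rho)),\qquad\int_0^\infty(1-h'(x))^+\dd x=\beta .
\end{equation}
Moreover,
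\[
a^*(\rho)\le a_0,\qquad b^*(\rho)\le b_0,\qquad b^*(\rho)-a^*(\rho)\ge d_0 .
\]
The first two bounds are attained by classical ruin, and the third by the rule $S\equiv1$.
\end{theorem}

\begin{proof}
We have $h'(x)=c\Phi\ee^{\Phi x}+\int W'(x+z)m(\dd z)$, which is convex on $(0,\infty)$. By \eqref{E:I}, the pair $(a,b)=(a^*(\rho),b^*(\rho))$ maximizes $\int_x^y(1-h')$ over $y\ge x\ge0$, and the maximum is $\beta>0$. This gives \eqref{E:water}. It also gives $h'(b)=1$, $h'>1$ on $(b,\infty)$, and $h'(a)=1$ if $a>0$.

The convex function $\log W'$ has slope at most $\Phi$, because $W(x)=O(\ee^{\Phi x})$. So $W'(x+z)/W'(x)$ and $\ee^{\Phi x}/W'(x)$ are non-decreasing in $x$. It follows that $h'/W'$ is non-decreasing and that $\ee^{-\Phi x}h'(x)$ is non-increasing.

For classical ruin, the corresponding function $h_0$ is a multiple of $W$, by \eqref{E:w} and \eqref{E:exit}. If $b>b_0$, then $h'(b)=1<h_0'(b)$, so $h'<h_0'$ on $(0,b]$ and $\int(1-h')^+>\beta$. Hence $b\le b_0$. If $a>a_0$, then $a\in(a_0,b_0)$ and $h'(a)=1>h_0'(a)$, so $h'>h_0'$ on $[a,b]$ and $\int(1-h')^+<\beta$. Hence $a\le a_0$. Finally, $h'(x)\ge\ee^{-\Phi(b-x)}$ on $(0,b]$, so $\beta\le\int_0^{b-a}(1-\ee^{-\Phi z})\dd z$. For $S\equiv1$, the function $h$ is a multiple of $\ee^{\Phi x}$ and equality holds.
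\end{proof}

\section{Necessity of the assumptions}

Condition \eqref{C} is exactly what is needed, and Omega rules are enough to detect its failure.

\begin{theorem}\label{T:iff}
For a given $X$ and $q>0$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition \eqref{C} holds.
\item[(b)] For every monotone ruin rule and every $\beta>0$, some $(a,b)$-strategy is optimal for all $x\in\reals$.
\item[(c)] For every Omega rule whose rate is smooth and compactly supported in $(-\infty,0)$, and every $\beta>0$, some $(a,b)$-strategy is optimal for all $x\ge0$.
\end{enumerate}
\end{theorem}

In (b) and (c), the levels may depend on the record. The proof rests on two lemmas. Call $h\in C^2[0,\infty)$ \emph{regular} if $h>0$, $h'>0$ and $h'(x)\to\infty$ as $x\to\infty$.

\begin{lemma}\label{L:failure}
Let $S$ be a ruin rule, not necessarily monotone, such that $S(\rho\rho')=S(\rho)S(\rho')$ and
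\begin{equation}\label{E:ratio}
\e_x\big[\ee^{-q\tau_b^+}S(R_{\tau_b^+})\big]=h(x)/h(b),\qquad0\le x\le b,
\end{equation}
for a regular $h$. Suppose that, for some $x_1>0$,
\begin{equation}\label{E:bad}
h''(x_1)<0\qquad\text{and}\qquad\min_{[0,x_1]}h'<\min_{[x_1,\infty)}h'.
\end{equation}
Then there is $\beta>0$ for which no $(a,b)$-strategy is optimal for all $x\ge0$.
\end{lemma}

\begin{proof}
For $\lambda>\min h'$, set
\[
g_\lambda(x)=x-h(x)/\lambda,\qquad\beta_\lambda=\max_{y\ge x\ge0}\big(g_\lambda(y)-g_\lambda(x)\big)>0 .
\]
A maximizing pair $(a,b)$ satisfies $b-a>\beta_\lambda$, $h'(b)=\lambda$ and $h''(b)\ge0$, so $b\ne x_1$. These pairs stay bounded when $\lambda$ does, and $\beta_\lambda$ is continuous in $\lambda$.

Take $\beta=\beta_\lambda$. By \eqref{E:ratio} and the renewal argument of Lemma~\ref{L:frozen}, constant levels $(a,b)\in D$ have performance
\begin{equation}\label{E:constant}
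\frac{b-a-\beta}{h(b)-h(a)}\,h(x),\qquad0\le x\le b,
\end{equation}
which is $h(x)/\lambda$ for a maximizing pair. The functions $u_\rho=S(\rho)h/\lambda$ satisfy \eqref{E:V2}. They also satisfy \eqref{E:V1} on $[0,\infty)$: apply the strong Markov property at $T\wedge\tau_b^+$ in \eqref{E:ratio} and let $b\to\infty$. Thus $v_*=h/\lambda$ on $[0,b]$ for every maximizing pair $(a,b)$.

Suppose that, for each $\lambda$, some $(a,b)$-strategy is optimal for all $x\ge0$, and let $(a_\lambda,b_\lambda)$ be its levels for the empty record. Started from $\beta_\lambda$, it has performance $h(\beta_\lambda)/\lambda$, and with positive probability it reaches $b_\lambda$ with an empty record. By the last assertion of Lemma~\ref{L:verif}, $(a_\lambda,b_\lambda)$ is a maximizing pair. Therefore
\begin{equation}\label{E:linear}
v_*(x)=x-a_\lambda-\beta_\lambda+h(a_\lambda)/\lambda=x-g_\lambda(b_\lambda),\qquad x\ge b_\lambda .
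\end{equation}

Since $h'(b_\lambda)=\lambda$, we have $b_\lambda<x_1$ for $\lambda$ near $\min h'$, by \eqref{E:bad}, and $b_\lambda>x_1$ for large $\lambda$. By connectedness, some $\lambda_0>\min h'$ lies in the closure of both $\{\lambda\colon b_\lambda<x_1\}$ and $\{\lambda\colon b_\lambda>x_1\}$. Passing to limits, we get maximizing pairs $(a_1,b_1)$ and $(a_2,b_2)$ for $\lambda_0$ with $b_1<x_1<b_2$, where $b_1=\lim b_{\lambda_n}$ and $\lambda_n\to\lambda_0$.

Fix $x\in(b_1,b_2)$. For the cost $\beta_{\lambda_n}$ and large $n$, the value \eqref{E:linear} is at least the performance \eqref{E:constant} of $(a_2,b_2)$. In the limit, this reads $g_{\lambda_0}(x)\ge g_{\lambda_0}(b_1)$. But $b_1$ maximizes $g_{\lambda_0}$ on $[a_1,\infty)$. So $g_{\lambda_0}$ is constant on $[b_1,b_2]$, which contradicts $h''(x_1)<0$.
\end{proof}

Say that $h'$ has a \emph{hump} if $h'(x_0)>h'(x_-)\vee h'(x_+)$ for some $0\le x_-<x_0<x_+$.

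\begin{lemma}\label{L:tilt}
If $h$ is regular and $h'$ has a hump, then $h+c\,\ee^{\Phi x}$ satisfies \eqref{E:bad} for some $c>0$ and $x_1>0$.
\end{lemma}

\begin{proof}
Write $h_c=h+c\,\ee^{\Phi x}$ and set
\[
P(c)=h_c'(x_0)-\min_{[0,x_0]}h_c',\qquad Q(c)=h_c'(x_0)-\min_{[x_0,\infty)}h_c' .
\]
These functions are continuous on $[0,\infty)$ and positive at zero. Moreover, $P$ increases to infinity and $Q\ge0$ is non-increasing. Hence $0<Q(c)<P(c)$ for some $c>0$. As $Q(c)>0$, there is $x_1>x_0$ with $h_c''(x_1)<0$. As $Q(c)<P(c)$, the second part of \eqref{E:bad} holds too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:iff}]
Theorem~\ref{T:main} shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

For a non-zero test function $f\ge0$ on $(0,\infty)$, let $h_f(x)=\int W(x+z)f(z)\dd z$. This function is smooth, and it is regular because $h_f'\ge\Phi h_f>0$ on $[0,\infty)$. For $c>0$, put $h=h_f+c\,\ee^{\Phi x}$ and $\omega(y)=f(-y)/h(y)$. By \eqref{E:resolvent},
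\[
h(x)=\e_x\Big[\ee^{-q\tau_b^+}h(b)-\int_0^{\tau_b^+}\ee^{-qt}(\omega h)(X_t)\dd t\Big],\qquad x\le b,\quad b>0 .
\]
So $\ee^{-qt}h(X_t)-\int_0^t\ee^{-qs}(\omega h)(X_s)\dd s$, stopped at $\tau_b^+$, is a bounded martingale. Integrating by parts, the same is true of $\ee^{-qt-\int_0^t\omega(X_s)\dd s}h(X_t)$. Thus the Omega rule with rate $\omega$ satisfies \eqref{E:ratio}; compare \cite{LP}. By (c) and Lemmas~\ref{L:failure} and~\ref{L:tilt}, $h_f'$ has no hump.

The last step is a separation argument of the kind used in \cite{QS} to add single-crossing functions. Consider the convex cone
\[
\mathcal K=\big\{(\langle W'',f\rangle,\langle W''',f\rangle)\colon f\in C_c^\infty(0,\infty),\ f\ge0\big\}\subset\reals^2 .
\]
For small $\varepsilon>0$, $\tilde f=f(\cdot+\varepsilon)$ is again a test function on $(0,\infty)$, and the point of $\mathcal K$ given by $f$ equals $(h_{\tilde f}''(\varepsilon),h_{\tilde f}'''(\varepsilon))$. Since $h'_{\tilde f}$ has no strict local maximum in $(0,\infty)$, the cone contains no point $(0,t)$ with $t<0$.

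Suppose that $W$ is not convex. It is not concave either, so $\mathcal K$ contains points $(s_1,t_1)$ and $(s_2,t_2)$ with $s_1<0<s_2$. For any two such points, $(0,t_2/s_2-t_1/s_1)\in\mathcal K$, whence $t_1/s_1\le t_2/s_2$. Choose a real $\theta$ between the supremum of the left-hand sides and the infimum of the right-hand sides. Then $t\ge\theta s$ for all $(s,t)\in\mathcal K$, that is, $W'''\ge\theta W''$.
\end{proof}

\begin{remark}
Consider a Cram\'er--Lundberg model with premium rate $c$, claim rate $\lambda$ and a bounded continuous claim density $f$ with $f(0)=0$, so that the tail is not log-convex. Here $W'(0+)=(\lambda+q)/c^2$ and
\[
cW''(x)=(\lambda+q)W'(x)-\lambda\int_0^xW'(x-z)f(z)\dd z-\lambda f(x)/c .
\]
Thus $W''(0+)>0$, and \eqref{C} holds if and only if $W$ is convex. This is the case when $q(\lambda+q)>c\lambda\sup f$, because $W''$ then cannot have a first zero. It is not the case when the safety loading is positive and $q$ is small, because $W^{(0)}$ is then bounded and strictly increasing.
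\end{remark}

We now show that the rule must be restricted as well. Our example depends on the deficit at the start of each excursion, like the delays in \cite{NB}. It is not monotone, since erasing the shallow beginning of an excursion can make it start deeper.

\begin{proposition}\label{P:counter}
Let $X$ be the Cram\'er--Lundberg process with premium rate $2$ and log-convex tail $\nu(x,\infty)=(1+x)^{-2}$. Let $N(\rho)$ be the number of excursions in $\rho$ that start below $-4$. For every sufficiently small $q>0$, there are $\varepsilon\in(0,1)$ and $\beta>0$ such that, under the rule $S=\varepsilon^N$, no $(a,b)$-strategy is optimal for all $x\ge0$.
\end{proposition}

\begin{proof}
Conditioning on the first claim shows that \eqref{E:ratio} holds for the solution of
\[
2h'(x)=(1+q)h(x)-\int_0^\infty h(x-z)\,\nu(\dd z),\qquad x\ge0,
\]
with $h(y)=\ee^{\Phi y}$ on $[-4,0]$ and $h(y)=\varepsilon\ee^{\Phi y}$ for $y<-4$. Taking Laplace transforms, we find $h=(1-\varepsilon)H+\varepsilon\ee^{\Phi x}$ on $[0,\infty)$, where
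\[
H(x)=\ee^{\Phi x}+\int_0^xW(x-y)k(y)\dd y,\qquad k(y)=\int_{y+4}^\infty\ee^{\Phi(y-z)}\nu(\dd z).
\]
The function $H$ is regular. As $q\downarrow0$, its derivative converges pointwise to that of the same expression for $q=0$. In that case $\Phi=0$, $k(y)=(y+5)^{-2}$, $W(0)=1/2$ and $W'(0+)=1/4$, so
\[
H'(0)=\frac1{50},\qquad H''(0)=\frac1{100}-\frac1{125}>0 .
\]
Also, $H$ is bounded for $q=0$, since $W^{(0)}$ is bounded and $k$ is integrable. Hence $H'$ has a hump for $q=0$, and therefore for small $q>0$. Take $c$ from Lemma~\ref{L:tilt}, choose $\varepsilon$ with $\varepsilon/(1-\varepsilon)=c$, and apply Lemma~\ref{L:failure}.
\end{proof}

\section{Cumulative Parisian ruin}

Let $S^r(\rho)=\ind_{\{|\rho|\le r\}}$, so that the company may spend a total time $r\ge0$ in the red. For the rule $S^s$ and the empty record, write $h_s$, $w_s$, $a(s)$ and $b(s)$ for the objects constructed above. Put $e(s)=h_s(\beta)$, with $e(s)=0$ for $s<0$. For $|\rho|\le r$ we have $S^r(\rho\,\cdot)=S^{r-|\rho|}$, so uniqueness in Lemma~\ref{L:fixed} gives $\eta(\rho)=e(r-|\rho|)$. The strategy of Theorem~\ref{T:main} therefore pays down to $a(r-A_t)$ whenever the surplus reaches $b(r-A_t)$.

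The value $h_s(0)$ of a company with no capital is bounded and non-decreasing in $s$. Let $\mu$ be the finite measure on $[0,\infty)$ whose distribution function is the right-continuous version of $s\mapsto h_s(0)$. We also need the discounted version of the fixed-delay kernel of \cite{LCP},
\[
\Lambda(x,t)=\ee^{-qt}\int_0^\infty W(x+z)\,\frac zt\,\p_0(X_t\in\dd z),\qquad x\in\reals,\quad t>0 .
\]

\begin{theorem}\label{T:cumul}
Suppose that the tail of the L\'evy measure is log-convex. Then $\mu$ is the only finite measure on $[0,\infty)$ such that
\begin{equation}\label{E:volterra}
\int_0^\infty\Big(1-\int_{[0,s)}\partial_x\Lambda(x,s-t)\,\mu(\dd t)\Big)^+\dd x=\beta\qquad\text{for almost every }s>0 .
\end{equation}
For almost every $s>0$, the outer integrand is positive exactly on $(a(s),b(s))$, and
\begin{equation}\label{E:hs}
h_s(x)=\int_{[0,s)}\Lambda(x,s-t)\,\mu(\dd t),\qquad x\ge0 .
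\end{equation}
\end{theorem}

\begin{proof}
For $p>0$, let $Z_p(x)=p\int_0^\infty\ee^{-\Phi(p+q)z}W(x+z)\dd z$. Then $Z_p\in\cH$ and $Z_p(0)=1$. We have
\[
\e_x\big[\ee^{-q\tau_\beta^+-pA_{\tau_\beta^+}}\big]=\frac{Z_p(x)}{Z_p(\beta)}\quad(x\le\beta),\qquad\int_0^\infty\ee^{-pt}\Lambda(x,t)\dd t=\frac{Z_p(x)}p\quad(x\in\reals).
\]
The first identity is the exit formula for exponential Parisian ruin used in \cite{R19,R23}. The second follows from Kendall's identity $t\,\p_0(\tau_z^+\in\dd t)\,\dd z=z\,\p_0(X_t\in\dd z)\,\dd t$.

By \eqref{E:w}, $w_s(x)=\e_x[\ee^{-q\tau_\beta^+}e(s-A_{\tau_\beta^+})]$. Its Laplace transform in $s$ is $\hat e(p)Z_p(x)/Z_p(\beta)$. Since \eqref{E:extension} is linear and holds for $Z_p$, this is also the transform of $h_s(x)$ for every $x\ge0$. Taking $x=0$ gives $\hat e(p)/Z_p(\beta)=\hat\mu(p)/p$. So the two sides of \eqref{E:hs} have the same transform. For almost every $s$, they agree at all rational $x\ge0$, and hence at all $x\ge0$, as both are non-decreasing and $h_s$ is continuous. Now \eqref{E:water} gives \eqref{E:volterra} and the description of the levels.

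Let $\tilde\mu$ be another finite solution. Define $\tilde h_s$ on $\reals$ by the right-hand side of \eqref{E:hs} with $\tilde\mu$ in place of $\mu$. Put $\tilde e(s)=\tilde h_s(\beta)$, and $\tilde e(s)=0$ for $s<0$. The Laplace transform of $\tilde e$ is finite, so $\tilde h_s\in\cH$ for almost every $s$. Since $\tilde h_s'$ is convex, \eqref{E:volterra} says that $\sup_DC_{a,b}(1,\tilde h_s)=0$. It also provides a point $b\ge\beta$ with $\tilde h_s'(b)=1$, so that $\tilde e(s)\le\tilde h_s(b)\le1/\Phi$. By Lemma~\ref{L:frozen}, for almost every $s$,
\[
\tilde e(s)=\sup_DJ_{a,b}(\beta;1,\tilde h_s),\qquad e(s)=\sup_DJ_{a,b}(\beta;1,w_s).
\]
Let $\delta<\infty$ be the essential supremum of $|e-\tilde e|$. For each $x\le0$, comparing Laplace transforms gives $\tilde h_s(x)=\e_x[\ee^{-q\tau_\beta^+}\tilde e(s-A_{\tau_\beta^+})]$ for almost every $s$. By Fubini's theorem, for almost every $s$ we thus have $|\tilde h_s-w_s|\le\ee^{-\Phi\beta}\delta$ at zero and almost everywhere on $(-\infty,0)$. Hence $\delta\le\ee^{-\Phi\beta}\delta$, so $\delta=0$. It follows that $\tilde\mu$ and $\mu$ have the same Laplace transform.
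\end{proof}

\end{document}
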